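\documentclass[preprint,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ym}{y_{\max}}

\begin{document}

\title{A Short Proof of the Spinodal Equation for Random Mixtures With Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The way a mixture of many species loses stability depends on its composition. For Gaussian second virial coefficients, Thewes, Kr\"uger and Sollich used free probability to find the spinodal and the direction of the instability. Here we prove their general result without using any theorem of random matrix theory. We assume that the relative densities have a limiting distribution and that the largest of them has a finite limit. A single application of It\^o's formula shows that the lowest eigenvalue of the scaled Hessian for $M$ species equals the maximum of an explicit function of one real variable, up to $O(M^{-1/2})$. The zero of this maximum is the spinodal. Its derivatives give the nature of the instability, except at a transition point where the latter jumps. Under one further convergence condition on the composition, they also give the weight of the most abundant species in composition-driven demixing.
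\end{abstract}

\maketitle

Cells organize their interior partly by phase separation, in fluids with far too many components for all interactions to be measured~\cite{Berry}. Sear and Cuesta~\cite{SC} proposed treating these interactions as random, which turns stability into a question about the lowest eigenvalue of a random matrix. Thewes, Kr\"uger and Sollich~\cite{TKS} solved this model for unequal densities. Alongside condensation and random demixing they found a third instability, in which a few abundant species carry a finite share of the unstable mode.

Their derivation rests on substantial theory: free convolution and finite-rank perturbations (see~\cite{Biane,CDFF,BGN}) and, for localization, the local resolvent analysis of Lee and Schnelli~\cite{LS}. A more recent route is the two-sided edge estimate of Bandeira, Cipolloni, Schr\"oder and van Handel~\cite{BCSvH}, which builds on~\cite{BBvH}. It compares a general Gaussian matrix with an infinite-dimensional free operator, whose edge is then evaluated by Lehner's variational formula~\cite{Lehner,Kunisky}. For the present model its error is of order $M^{-1/4}(\ln M)^{3/4}$. More direct arguments by Gaussian comparison are available for low-rank deformations~\cite{Peng} and for one of the two inequalities in certain block models~\cite{CY}.

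In this letter we show that the variational formula can be verified directly, in both directions at once, by differentiating it twice. We need no free operator, complex resolvent, moment estimate or limiting spectral density, and outliers need no separate probabilistic treatment. The only tools from probability are It\^o's formula and the exponential martingale inequality. We state the result and apply it to the three examples of Ref.~\cite{TKS}. Complete proofs follow in the Supplemental Material.

\textit{Model and main result}: Consider $M$ species with densities $\rho_\alpha=\rho y_\alpha/M$, where $0<\rho<1$ and the relative densities $y_\alpha>0$ have mean one. At temperature $T>0$ the free energy density is
\[
f=\tfrac12\sum_{\alpha,\gamma}\rho_\alpha\chi_{\alpha\gamma}\rho_\gamma+T\sum_\alpha\rho_\alpha\ln\rho_\alpha+T(1-\rho)\ln(1-\rho).
\]
The virial coefficients are $\chi_{\alpha\gamma}=-b+\sigma\sqrt M\,\eta_{\alpha\gamma}$, where $\eta$ is symmetric with independent standard Gaussian entries on and above the diagonal, and $\sigma>0$ is the $\tilde s$ of Ref.~\cite{TKS}. The Hessian of $f$, divided by $M$, is
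\begin{equation}
K=A+\frac{\sigma}{\sqrt M}\,\eta,\qquad A=D+\theta\,\hat u\hat u^\tp,\qquad D=\operatorname{diag}(d_\alpha),
\end{equation}
with $d_\alpha=T/(\rho y_\alpha)$, $\theta=T/(1-\rho)-b$ and $\hat u=(1,\dots,1)^\tp/\sqrt M$. We write $\lambda(X)$ for the lowest eigenvalue of a symmetric matrix $X$, and $v$ for a unit eigenvector belonging to $\lambda(K)$.

Throughout, the $y_\alpha$ are non-random, their empirical distribution converges weakly to some $p$ as $M\to\infty$, and $\max_\alpha y_\alpha\to\ym<\infty$. Averages over $p$ are written $\langle\cdot\rangle$. No regularity of $p$ is required, the $y_\alpha$ may approach zero, and $\ym$ may lie outside the support of $p$. Random compositions independent of $\eta$ are handled by conditioning.

Put $d=T/(\rho y)\in(0,\infty]$ and $d_-=T/(\rho\ym)$. For $x<d_-$ define
\begin{equation}
m(x)=\Big\langle\frac1{d-x}\Big\rangle,\qquad \varphi(x)=x-\sigma^2m(x).
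\end{equation}
Both $m$ and $m'$ are positive and strictly increasing, and they vanish at $-\infty$. Values at $d_-$ are understood as left limits. In particular $\sigma^2m'(d_-)=(T^*/T)^2$, where
\begin{equation}
T^*=\sigma\rho\,\ym\sqrt{\big\langle y^2/(\ym-y)^2\big\rangle}\in(0,\infty].
\label{Tstar}
\end{equation}
Two points compete to determine stability:
\[
x_b=\sup\{x<d_-:\sigma^2m'(x)<1\},\qquad x_\theta=\sup\{x<d_-:1+\theta m(x)>0\}.
\]
The first maximizes the strictly concave function $\varphi$, and $m(x_b)\le\sqrt{m'(x_b)}\le1/\sigma$. Set $x_*=\min\{x_b,x_\theta\}$.

To match the notation of Ref.~\cite{TKS}, let $\psi(x)=\langle xy/(1-xy)\rangle$ and $G(x)=\langle(x-1/y)^{-1}\rangle$. Then $\psi(\rho x/T)=x\,m(x)$, so
\[
F(g):=-\sigma^2g+g^{-1}\psi(-\rho\sigma^2g/T)=\varphi(-\sigma^2g)
\]
is maximal on $g\ge-d_-/\sigma^2$ at $g^*=-x_b/\sigma^2$. We define three regimes, and a number $z$ in each:
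\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
condensation (C) & $x_\theta<x_b$ & $z=1/\theta$\\
random demixing (RD) & $x_\theta\ge x_b$, $T\le T^*$ & $z=g^*$, with $F'(g^*)=0$\\
composition-driven demixing (CD) & $x_\theta\ge x_b$, $T>T^*$ & $z=g^*=-T/(\sigma^2\rho\ym)$
\end{tabular}
\end{center}
The \emph{C--CD boundary} is the set where $T>T^*$ and $\theta m(d_-)=-1$.

\medskip
\noindent\textbf{Theorem.} \textit{Under the assumptions above the following hold, with limits taken in probability as $M\to\infty$.}

(a) \textit{The lowest eigenvalue satisfies $\lambda(K)\to\ell(\rho,T):=\varphi(x_*)$.}

(b) \textit{For each $\rho$, the function $\ell$ is strictly increasing in $T$ and has one zero, the spinodal temperature. This temperature is characterized by}
\begin{equation}
\psi(-\rho\sigma^2z/T)=\sigma^2z^2,\qquad 0<-\sigma^2z\le d_-.
\label{spin}
\end{equation}

(c) \textit{On the spinodal in regime C,}
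\begin{equation}
|v^\tp\hat u|^2\to-\frac{\sigma^2}{\theta^2}\left[1+\frac{T^2}{\rho^2\sigma^2\,G'(-\rho\sigma^2\theta^{-1}/T)}\right]>0.
\label{overlap}
\end{equation}
\textit{In RD, and in CD off the C--CD boundary, $|v^\tp\hat u|^2\to0$.}

(d) \textit{There are constants $\kappa>0>g_0$, depending only on $\sigma$, $p$ and $\ym$, with the following property. Let $\beta=\max\{b+1/g_0,0\}$ and $\rho^*=\beta/(\kappa+\beta)$. For $\rho<\rho^*$ the spinodal is of type C. For $\rho\ge\rho^*$ it is of demixing type and is the line $T=\kappa\rho$, on which $g^*=g_0$. If $\rho^*>0$, then $g^*=1/\theta$ at $\rho^*$.}

(e) \textit{In C and RD the mode is delocalized, in the sense that $\max_\alpha v_\alpha^2\to0$. In CD off the C--CD boundary, for all but countably many $\delta>0$,}
\begin{equation}
\sum_{\alpha:\,d_\alpha<d_-+\delta}v_\alpha^2\;\to\;1-\sigma^2\Big\langle\frac{\mathbf 1\{d>d_-+\delta\}}{(d-d_-)^2}\Big\rangle .
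\label{few}
\end{equation}
\textit{As $\delta\to0$ this weight tends to $1-(T^*/T)^2$, while the limiting fraction of species carrying it tends to zero. If in addition $y_1=\max_\alpha y_\alpha$ and}
\begin{equation}
\frac1M\sum_{\alpha\ge2}\frac{y_\alpha^2}{(y_1-y_\alpha)^2}\to\Big\langle\frac{y^2}{(\ym-y)^2}\Big\rangle,
\label{L}
\end{equation}
\textit{then $v_1^2\to1-(T^*/T)^2$.}
\medskip

Equations~\eqref{spin}, \eqref{overlap} and~\eqref{Tstar} are Eqs.~(3), (4) and~(5) of Ref.~\cite{TKS}. Two points about the overlap need care. First, Ref.~\cite{TKS} writes it in all regimes as the positive part of the expression in~\eqref{overlap}. This must be read as zero on the whole demixing branch, as is intended there: for uniform composition the expression itself turns positive again once $\theta>0$. Second, the limiting overlap jumps at the C--CD boundary (see also~\cite{Bocchi}). By (d), this excludes at most the one point $\rho=\rho^*$ of the spinodal.

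All the randomness is dealt with by the following estimate, which we apply with $\eps=\sigma/\sqrt M$. For symmetric $X$ and $\tau>0$ let
\begin{equation}
\Lambda(X,\tau)=\max_{x<\lambda(X)}\big\{x-\tau\tr(X-x)^{-1}\big\}.
\label{Lam}
\end{equation}

\noindent\textbf{Lemma.} \textit{For every $M$, every non-random real symmetric $M\times M$ matrix $A$, and all $\eps,a>0$,}
\begin{equation}
\mathbb P\Big(\big|\lambda(A+\eps\eta)-\Lambda(A,\eps^2)\big|>(4+a)\,\eps\Big)\le2e^{-a^2/4}.
\label{key}
\end{equation}

The proof adds the noise to $A$ gradually while lowering $\tau$ from $\eps^2$ to zero. The leading effects of the two changes on $\Lambda$ cancel, precisely because $x$ is a maximizer.

The ingredients have precedents. The function $\Lambda$ is the edge of a free convolution with a semicircle~\cite{Biane,Lehner}, and also the regularized eigenvalue behind the barrier method~\cite{BSS,ALO}. Wang, Lau and Zhou~\cite{WLZ} exchange free noise for Brownian noise, using moments and resolvent moments as potentials. Closest to our argument, Kathuria~\cite{Kathuria} balances the curvature of an optimized edge potential against a loss of covariance in matrix discrepancy problems. Overlaps are obtained from perturbed eigenvalues by the Hellmann--Feynman principle, as in~\cite{BCSvH}. What we add is the observation that, for Wigner noise, the drift of~\eqref{Lam} itself has a two-sided bound independent of $A$ and $M$.

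\textit{Example 1: Equal densities.} For $y_\alpha=1$ we have $m(x)=1/(d-x)$ with $d=T/\rho$, and $T^*=\infty$. Thus $x_b=d-\sigma$ and $x_\theta=d+\min\{\theta,0\}$. If $\theta<-\sigma$, then $\ell=d+\theta+\sigma^2/\theta$ and the overlap is $1-\sigma^2/\theta^2$. Otherwise $\ell=d-2\sigma$, giving the RD line $T=2\sigma\rho$.

\textit{Example 2: A single abundant species.} Fix $y_1>1$ and let the other $y_\alpha$ be equal. Then $p$ is as in Example~1, but $\ym=y_1$ and $T^*=\sigma\rho y_1/(y_1-1)$. Condition~\eqref{L} holds. For $y_1\le2$ the demixing line is unchanged. For $y_1>2$ it is of type CD, and $\varphi(d_-)=0$ gives $T=\sigma\rho y_1/\sqrt{y_1-1}$. For $\rho>\rho^*$, part (e) then yields $v_1^2\to(y_1-2)/(y_1-1)$. This is the composition imbalance amplification of Ref.~\cite{TKS}.

\textit{Example 3: Beta-distributed densities.} Write $\omega=y/(\ym-y)$. The equation $\varphi(d_-)=0$ reads $T=\sigma\rho\ym\sqrt{\langle\omega\rangle}$, so by~\eqref{Tstar} the demixing line is of type CD exactly when $\langle\omega^2\rangle<\langle\omega\rangle$. For $p(y)\propto(y-y_{\min})^r(\ym-y)^t$ this requires $t>1$. If $y_{\min}=0$, then $\langle\omega^2\rangle/\langle\omega\rangle=(r+2)/(t-1)$ and the criterion is $t>r+3$. Independent samples from $p$ satisfy~\eqref{L} in probability for every $t>1$ (Sec.~E below). We thus recover, for Gaussian interactions, the weight $1-(T^*/T)^2$ that Ref.~\cite{TKS} takes from Ref.~\cite{LS}. The finer estimates of Ref.~\cite{LS} on the individual small entries of $v$ are not part of the general result, and we do not reprove them.

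In summary, the three instabilities correspond to three positions of the maximum of one concave function. The maximum is a stationary point in RD, is cut off by the mean attraction in C, and is cut off by the most abundant species in CD. Since the Lemma allows any $A$, finitely many bounded structured interactions with a limiting distribution only move the cutoff (Sec.~F).

\section*{Supplemental Material}

\subsection*{A. Proof of the Lemma}

Let $R=(X-x)^{-1}\succ0$ and $\Phi=x-\tau\tr R$. As a function of $x<\lambda(X)$, $\Phi$ tends to $-\infty$ at both ends, and $\Phi_{xx}=-2\tau\tr R^3<0$. The maximizer is therefore unique, and it is smooth in $(X,\tau)$ by the implicit function theorem. At the maximizer,
\begin{equation}
\tau\tr R^2=1,\qquad\text{hence}\qquad\|R\|\le\tau^{-1/2}.
\tag{S1}\label{S1}
\end{equation}
For a symmetric direction $E$, stationarity in $x$ gives
\[
\partial_\tau\Lambda=-\tr R,\qquad\partial_E\Lambda=\tau\tr(R^2E),
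\]
\[
\tfrac12\partial_E^2\Lambda=\tfrac12\Big(\Phi_{EE}-\frac{\Phi_{xE}^2}{\Phi_{xx}}\Big)=-\tau\tr(R^2ERE)+\tau\,\frac{(\tr R^3E)^2}{\tr R^3}.
\]
We average over $E=\eta$ with $X$ fixed. For symmetric $S$, the covariances of the entries give
\[
\E\,\eta S\eta=(\tr S)I+S-\operatorname{diag}(S_{\alpha\alpha}),\qquad\E(\tr S\eta)^2\le2\tr S^2.
\]
The term $(\tr R)I$ contributes $-\tau\tr R^2\,\tr R$, which equals $\partial_\tau\Lambda$ by~\eqref{S1}. This is the cancellation. What remains is
\[
\Delta:=\tfrac12\E\,\partial_\eta^2\Lambda-\partial_\tau\Lambda
=\tau\sum_\alpha(R^2)_{\alpha\alpha}R_{\alpha\alpha}+\tau\tr R^3\left[\frac{\E(\tr R^3\eta)^2}{(\tr R^3)^2}-1\right].
\]
The bracket lies in $[-1,1]$, because $\tr R^6\le(\tr R^3)^2$. Both the sum over $\alpha$ and $\tr R^3$ lie between $0$ and $\|R\|\tr R^2$. Hence~\eqref{S1} gives
\begin{equation}
|\Delta|\le2\tau^{-1/2},\qquad\E(\partial_\eta\Lambda)^2\le2\tau^2\tr R^4\le2.
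\tag{S2}\label{S2}
\end{equation}

Let $B_t$ be symmetric, with independent standard Brownian motions on and above the diagonal, so that $B_{\eps^2}$ has the law of $\eps\eta$. For $t<\eps^2$, It\^o's formula reads
\[
\Lambda(A+B_t,\eps^2-t)-\Lambda(A,\eps^2)=N_t+\int_0^t\Delta(A+B_s,\eps^2-s)\,ds .
\]
By~\eqref{S2}, the integral has modulus at most $\int_0^{\eps^2}2\tau^{-1/2}d\tau=4\eps$, and $N$ is a continuous martingale with quadratic variation at most $2\eps^2$. A continuous martingale starting at zero with quadratic variation at most $V$ obeys $\mathbb P(\sup_t|N_t|>c)\le2e^{-c^2/(2V)}$~\cite{RY}. So $\sup_t|N_t|\le a\eps$ outside an event of probability at most $2e^{-a^2/4}$.

Finally, the choice $x=\lambda(X)-\sqrt\tau$ shows that $0\le\lambda(X)-\Lambda(X,\tau)\le(M+1)\sqrt\tau$. Therefore $\Lambda(A+B_t,\eps^2-t)\to\lambda(A+B_{\eps^2})$ as $t\uparrow\eps^2$, which proves~\eqref{key}. \hfill$\square$

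\subsection*{B. The lowest eigenvalue: part (a)}

From now on $\eps=\sigma/\sqrt M$ and $\Lambda(A)=\Lambda(A,\eps^2)$. By the Lemma it suffices to prove the deterministic limit $\Lambda(A)\to\varphi(x_*)$. We treat $\theta$ as a free real parameter and use the normalization of the $y_\alpha$ only through $p(y>0)>0$. The result will therefore also apply when $\theta$ or the $d_\alpha$ are perturbed.

Order the species so that $d_1\le d_2\le\cdots$, and put
\[
m_M(x)=\frac1M\sum_\alpha\frac1{d_\alpha-x},\qquad\varphi_M(x)=x-\sigma^2m_M(x).
\]
Then $d_1\to d_-$, and $m_M\to m$ pointwise below $d_-$. These functions are positive and increasing, and $m$ is continuous with $m(-\infty)=0$. The convergence is therefore uniform on each $(-\infty,c]$ with $c<d_-$.

Testing $A$ on the basis vector $e_1$, and conjugating $A-x$ by $(D-x)^{-1/2}$, give respectively
\begin{equation}
\lambda(A)\le d_1+\theta/M,\qquad\lambda(A)>x\iff1+\theta m_M(x)>0\quad(x<d_1).
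\tag{S3}\label{S3}
\end{equation}
Since $1+\theta m$ is positive below $x_\theta$ and negative on $(x_\theta,d_-)$, it follows that $\lambda(A)\to x_\theta$.

By~\eqref{S1}, the maximum defining $\Lambda(A)$ may be restricted to $x\le\lambda(A)-\eps$. For such $x$ and large $M$ we have $x\le d_1-\eps/2$, so $(A-x)^{-1}$ and $(D-x)^{-1}$ both lie between $0$ and $(2/\eps)I$. Their difference has rank at most one, so their traces differ by at most $2/\eps$. Thus
\begin{equation}
\Big|\Lambda(A)-\max_{x\le\lambda(A)-\eps}\varphi_M(x)\Big|\le2\eps.
\tag{S4}\label{S4}
\end{equation}
This maximum tends to $\sup_{x<x_\theta}\varphi(x)=\varphi(x_*)$. For the lower bound, every fixed $x<x_\theta$ is eventually admissible. For the upper bound, fix $\delta>0$ and note that $\varphi_M(x)\le\varphi_M(x-\delta)+\delta$. For large $M$ every admissible $x$ has $x-\delta\le x_\theta-\delta/2$, where the convergence is uniform. Now let $\delta\to0$. \hfill$\square$

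\subsection*{C. The spinodal: parts (b) and (d)}

The matrix $K$ is affine in $T$, with $\partial_TK\succeq(\rho\max_\alpha y_\alpha)^{-1}I$. By (a), $\ell$ is therefore concave in $T$, hence continuous, and increases with slope at least $1/(\rho\ym)$. Considering $x_*\le-1$ and $x_*>-1$ separately gives $\ell\le\max\{-1,\,d_--\sigma^2m(-1)\}$, which is negative for small $T$. So $\ell$ has exactly one zero $T_s(\rho)$.

Put $x=-\sigma^2z$. Since $\psi(\rho x/T)=x\,m(x)$, condition~\eqref{spin} says that $x\le d_-$ and $\varphi(x)=0$; such a zero is automatically positive. In RD and CD we have $x=x_*$, so this is the condition $\ell=0$. In C we have $m(x_*)=-1/\theta$, that is, $x=\sigma^2m(x_*)$. Then $\ell=x_*-x$, while $\varphi(x)=\sigma^2[m(x_*)-m(x)]$ if $x\le d_-$. Both conditions are thus equivalent to $x=x_*$. This proves (b).

Let $\ell_b=\varphi(x_b)$, which is the limit in (a) with $\theta$ held at zero. It depends on $T$ and $\rho$ only through $T/\rho$. By the first paragraph it is strictly increasing and vanishes at a single value $T/\rho=\kappa$. On that line $g^*$ is a constant $g_0=-x_b/\sigma^2=-m(x_b)<0$. We always have $\ell\le\ell_b$, with strict inequality exactly in C, that is, when $1+\theta m(x_b)<0$. Hence $T_s(\rho)\ge\kappa\rho$, and
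\begin{align*}
(\rho,T_s)\in\mathrm C&\iff T_s>\kappa\rho\iff\ell(\rho,\kappa\rho)<0\\
&\iff(\rho,\kappa\rho)\in\mathrm C\iff\frac{\kappa\rho}{1-\rho}-b<\frac1{g_0}.
\end{align*}
The last inequality is $\rho<\rho^*$, and equality in it is $\theta=1/g_0$. This proves (d). \hfill$\square$

\subsection*{D. The instability direction: parts (c) and (e)}

For symmetric $P$ and $h>0$, using $v$ as a trial vector for $K\pm hP$ gives
\begin{equation}
\frac{\lambda(K+hP)-\lambda(K)}h\le v^\tp Pv\le\frac{\lambda(K)-\lambda(K-hP)}h.
\tag{S5}\label{S5}
\end{equation}
Suppose that $\lambda(K+hP)\to L(h)$ for all small $|h|$, with $L$ differentiable at zero. Letting first $M\to\infty$ and then $h\to0$ shows that $v^\tp Pv\to L'(0)$.

\textit{Overlap with $\hat u$.} The choice $P=\hat u\hat u^\tp$ shifts $\theta$. Regime C is $\theta<\theta_c:=-1/m(x_b)$. There $m(x_*)=-1/\theta$, so
\[
\frac{\partial\ell}{\partial\theta}=\frac{1-\sigma^2m'(x_*)}{\theta^2m'(x_*)}>0.
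\]
On the spinodal $x_*=-\sigma^2/\theta$, and the identity $m'(x)=-(\rho/T)^2G'(\rho x/T)$ turns this into~\eqref{overlap}. For $\theta\ge\theta_c$ the limit $\ell=\varphi(x_b)$ is constant. At $\theta_c$ its left derivative vanishes if $T\le T^*$, since then $\sigma^2m'(x_b)=1$. The only remaining case is the C--CD boundary, where the left derivative is positive. This proves (c).

\textit{Delocalization.} Fix $0<h<d_-$ and lower one entry $d_\alpha$ by $h$, where $\alpha$ may depend on $M$. This leaves $p$ unchanged. Along any subsequence on which the smallest entry converges, its limit $d'$ lies in $[d_--h,d_-]$, and Sec.~B gives $\Lambda\to\varphi(\min\{x_*,d'\})$. As $\varphi$ increases up to $x_*$,
\[
\min_\alpha\Lambda(A-he_\alpha e_\alpha^\tp)\ge\varphi(\min\{x_*,d_--h\})-o(1).
\]
Apply the Lemma with $a=M^{1/4}$ to these $M$ matrices. A union bound and~\eqref{S5} give, with probability tending to one,
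\[
\max_\alpha v_\alpha^2\le\frac{\varphi(x_*)-\varphi(\min\{x_*,d_--h\})}h+o(1).
\]
If $x_*<d_-$, the quotient is zero for small $h$. Within C and RD the only other possibility is $x_*=d_-$ with $T=T^*$, and then the quotient tends to $\varphi'(d_-)=0$ as $h\to0$.

\textit{Localization.} In CD off the boundary, $\sigma^2m'(d_-)<1$ and $1+\theta m(d_-)>0$. Choose $\delta$ so that $d_-+\delta$ is not an atom of the law of $d$, and let $P$ project onto the species with $d_\alpha<d_-+\delta$. For small $|h|$, adding $hP$ moves $d_-$ to $d_-+h$. It leaves the distances $d-d_-$ of these species unchanged and shifts the other distances, which are at least $\delta$, by $-h$. Both strict inequalities therefore persist, and (a) gives
\[
L(h)=d_-+h-\sigma^2\Big\langle\frac{\mathbf 1\{d<d_-+\delta\}}{d-d_-}+\frac{\mathbf 1\{d>d_-+\delta\}}{d-d_--h}\Big\rangle.
\]
Its derivative at zero is the limit in~\eqref{few}. Since $T^*<\infty$, $p$ has no atom at $\ym$, and the statements about $\delta\to0$ follow.

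\textit{The most abundant species.} Now assume~\eqref{L} as well. Let $\tilde m$ and $\tilde\varphi$ be $m_M$ and $\varphi_M$ with the term $\alpha=1$ omitted, so that~\eqref{L} reads $\tilde m'(d_1)\to m'(d_-)$. The terms $\alpha\ge3$ alone have lower limit at least $m'(x)$ for every $x<d_-$, hence at least $m'(d_-)$. So the term $\alpha=2$ tends to zero, which means $\eps\ll d_2-d_1$. Choose $h=h_M$ with $\eps\ll h\ll\min\{d_2-d_1,1\}$.

Uniformly on $J=[d_1-2h,d_1+2h]$ we have $\tilde m'=(1+o(1))\,\tilde m'(d_1)\to m'(d_-)$. Also $\tilde m\to m(d_-)$ uniformly on $J$, because $\tilde m\to m$ below $d_-$ and $\tilde m'$ is uniformly bounded up to $d_1+2h$. Thus $\tilde\varphi$ has slope $1-(T^*/T)^2+o(1)>0$ on $J$. By concavity it increases on all of $(-\infty,d_1+2h]$.

Let $A_j=A+jh\,e_1e_1^\tp$ for $j=0,\pm1$. At $x=d_1+jh-\eps$, the function $m_M$ belonging to $A_j$ equals $\tilde m(x)+1/(M\eps)$, which tends to $m(d_-)$. Since $1+\theta m(d_-)>0$, Eq.~\eqref{S3} gives $\lambda(A_j)=d_1+jh+O(\eps)$. Omitting the term $\alpha=1$ in~\eqref{S4} costs at most $2\eps$, and the maximum is then attained at the right endpoint. Therefore
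\[
\Lambda(A_j)=\tilde\varphi(d_1+jh)+O(\eps).
\]
By the Lemma and $\eps\ll h$, both quotients in~\eqref{S5} with $P=e_1e_1^\tp$ tend to $1-(T^*/T)^2$. This proves (e) and completes the proof of the Theorem. \hfill$\square$

\subsection*{E. Samples from a Beta distribution}

Condition~\eqref{L} is unaffected by dividing the samples by their empirical mean, so we work with the samples themselves. Let $\xi_\alpha=\ym-y_\alpha$, in increasing order. The distribution function $H$ of $\ym-y$ satisfies $H(\xi)\sim c\,\xi^{t+1}$ at zero, and $H(\xi_1)/H(\xi_2)$ is uniform on $(0,1)$. Since $\xi_2\to0$, the variable $Z=(1-\xi_1/\xi_2)^{-2}$ is bounded in probability.

For $\alpha\ge2$ we have $(\xi_\alpha-\xi_1)^{-2}\le Z\xi_\alpha^{-2}$. The terms of~\eqref{L} with $\xi_\alpha\le\delta$ therefore contribute at most $Z$ times a variable of mean $\langle\omega^2\mathbf 1\{\ym-y\le\delta\}\rangle$. For $t>1$ this mean vanishes as $\delta\to0$. The other terms converge by the law of large numbers, because $\xi_1\to0$. So~\eqref{L} holds in probability, and the Theorem applies conditionally on the composition, along almost surely convergent subsequences.

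\subsection*{F. Structured interactions}

Let $A_{\alpha\gamma}=d_\alpha\delta_{\alpha\gamma}+w_\alpha^\tp\Theta w_\gamma/M$, where $\Theta$ is a fixed symmetric $k\times k$ matrix. Assume that the $w_\alpha\in\mathbb R^k$ are uniformly bounded and that the empirical law of $(y_\alpha,w_\alpha)$ converges. For $x<d_-$ put
\[
Q(x)=\Big\langle\frac{ww^\tp}{d-x}\Big\rangle,\qquad\mu(x)=\min_{|\zeta|\le1}\zeta^\tp Q(x)^{1/2}\,\Theta\,Q(x)^{1/2}\zeta,
\]
and let $x_\Theta=\sup\{x<d_-:\mu(x)>-1\}$. In place of~\eqref{S3} we have $\lambda(A)\le d_1+O(1/M)$ and the criterion $\mu_M(x)>-1$, where $\mu_M\to\mu$ is defined with empirical averages.

For $x<x'<d_-$, the matrix $Q(x')-Q(x)\succeq0$ has the same kernel as $Q(x)$, so $Q(x')\succeq(1+c)Q(x)$ for some $c>0$. Comparing the ellipsoids $Q^{1/2}\{|\zeta|\le1\}$ gives $\mu(x')\le(1+c)\mu(x)\le0$. Hence $\mu>-1$ below $x_\Theta$ and $\mu<-1$ on $(x_\Theta,d_-)$, so $\lambda(A)\to x_\Theta$. The rest of Sec.~B is unchanged, with $2k\eps$ in~\eqref{S4}, and gives $\lambda(K)\to\varphi(\min\{x_b,x_\Theta\})$. By~\eqref{S5}, $M^{-1}(\sum_\alpha w_{\alpha i}v_\alpha)^2$ converges to the derivative of this limit with respect to $\Theta_{ii}$, wherever that derivative exists.

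\end{document}
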